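\documentclass[leqno,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ee}{\mathbf{e}}

\begin{document}

\title{Null-Controllability of Piecewise Linear Markov Switch Systems With a
Random Number of Jumps: Minimal Time and a Denjoy--Carleman
Criterion\thanks{\textbf{AMS MSC:} 93B05, 93E20, 60J27, 26E10.
\textbf{Keywords:} Null-controllability, Markov switch process, Minimal time,
Quasi-analyticity, Riccati equations.}}
\author{Claude}
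\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider finite-dimensional piecewise linear switch systems with
multiplicative noise whose mode follows a finite Markov chain and freezes after
a random number $M$ of jumps. This number is independent of the chain and is not
revealed to the controller. The controlled flow continues after the last jump,
and null-controllability is required from every initial mode. Suppose that each
mode satisfies Kalman's condition while the invariance criterion of Goreac,
Grosu and Rotenstein fails. We show that the answer then depends on the tail of
$M$, through a rational exponent $\alpha\geq1$ and a constant $\tau_*>0$ attached
to the coefficients. Approximate null-controllability has the minimal time
$\tau_*\liminf_n(n!\,\mathbb P(M\geq n)^{1/\alpha})^{1/n}$. For unbounded $M$,
exact null-controllability holds if and only if the Denjoy--Carleman class of the
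sequence $\mathbb P(M\geq n)^{-1/\alpha}$ is not quasi-analytic. For a non-random
$M=m$, the minimal energy in time $T$ is $(m!\,(\tau_*/T)^m)^\alpha e^{o(m)}$. The
constants are computed for a class of cascades, which includes a variant of a
bacterium operon model.
\end{abstract}

\section{Introduction}

The purpose of this paper is to find out how the null-controllability of a switch
system depends on the number of switches it may undergo. The systems are those of
\cite{GGR}. An uncontrolled mode $\Gamma$ jumps in a finite set. A controlled
component $X$ follows a linear equation selected by the mode, and is multiplied
by a matrix at each jump. In \cite{GGR}, the mode stops after a fixed number $M$
of jumps. This is a technical device there, and the criterion no longer depends
on $M$ once $M$ is large. We ask what happens when $M$ is \emph{random}, for
instance because each switch consumes a resource whose initial amount is unknown.

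Controllability of finite-dimensional linear stochastic systems has been
characterized algebraically in several settings: Brownian noise (exact
controllability in \cite{Peng}, approximate controllability in \cite{BQT},
\cite{G08}) and switch systems (\cite{GM}, \cite{GGR}; see \cite{G16}, \cite{G18}
for Riccati characterizations). The most complete result we know of is due to
L\"u and Wang \cite{LW}. For Brownian systems with constant coefficients, they
prove that approximate and exact null-controllability are equivalent, do not
depend on the horizon, and amount to the vanishing of one subspace. Positive
minimal times (e.g.\ \cite{ABGT}) and non-quasi-analytic functions (e.g.\
\cite{MRR}) are familiar, instead, from the control of partial differential
equations.

Both of these phenomena appear in finite dimension when $M$ is random. Two
algebraic conditions are in play. Kalman's condition in each mode is necessary,
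and the vanishing of the subspaces of \cite{GGR} is sufficient, whatever the law
of $M$ (Proposition \ref{PropExtreme}). We treat all the systems lying between
the two. We assume that $M$ is independent of the chain and unobserved and that
the flow continues after the last jump, and we ask for controllability from every
initial mode. First, we compute the minimal time of approximate
null-controllability, which can be any number in $[0,\infty]$. Second, we show
that exact null-controllability is equivalent to Carleman's
non-quasi-analyticity condition on the tail of $M$ (Theorem \ref{ThMain}). Third,
for a non-random number of jumps, we determine the factorial growth of the
control cost up to a subexponential factor (Theorem \ref{ThCost}). To our
knowledge, these questions have not been considered before.

Several tools are borrowed. The description of processes by their jump histories
follows \cite{CFJ} and \cite{GGR}. The passage from a semidefinite obstruction to
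an invariant subspace, and the use of semialgebraic geometry to bound rapidly
stabilizing feedbacks, appear in \cite{LW}. Gains obtained from a Riccati
equation whose parameter blows up at the final time are used in \cite{Zhou}, and
our concatenation of controls is in the spirit of \cite{LR}. The sharp thresholds
need three further ingredients: a slow-variation property of Riccati solutions
(Lemma \ref{LemSlow}), feedbacks tuned to both the remaining time and the
remaining jumps (Lemma \ref{LemBlock}), and a convexity argument on Laplace
transforms (Proposition \ref{PropNecExact}).

Section \ref{SecMain} presents the system and the results, compares them with
earlier criteria, and discusses the gap between the two notions of
null-controllability. Section \ref{SecApp} gives the constants for cascades and
for an operon model. The main proofs are in Section \ref{SecProofs}.

\section{The Control System and Main Results}\label{SecMain}

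Let $E$ be a finite set of modes, $\lambda:E\to(0,\infty)$ a jump intensity and
$Q$ a transition matrix with zero diagonal. We write
$\lambda_{\gamma\theta}:=\lambda(\gamma)Q(\gamma,\theta)$. Let $\widehat\Gamma$ be
the Markov chain with these rates, started from $\gamma_0$, and let
$0=T_0<T_1<\dots$ be its jump times, with $T_\infty:=\infty$. The \emph{jump
budget} $M$ takes its values in $\{0,1,\dots,\infty\}$ and is independent of
$\widehat\Gamma$. We set
\[
\Gamma_t:=\widehat\Gamma_{t\wedge T_M},\qquad \pi_n:=\mathbb P(M\geq n).
\]
Given $A(\gamma),C(\gamma,\theta)\in\R^{N\times N}$ and $B\in\R^{N\times d}$, put
\[
D_\gamma:=A(\gamma)-\sum_{\theta\in E}\lambda_{\gamma\theta}C(\gamma,\theta),
\qquad J_{\gamma\theta}:=I+C(\gamma,\theta).
\]
With $q$ denoting the jump measure of $\Gamma$, the control system is
\begin{equation}\label{SDE}
dX_t=\left[D_{\Gamma_t}X_t+Bu_t\right]dt
+\int_E C(\Gamma_{t-},\theta)X_{t-}\,q(dt,d\theta),\qquad X_0=x\in\R^N.
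\end{equation}
Up to $T_M$, this is the equation of \cite{GGR}, written there with the drift $A$
and the compensated measure. After $T_M$, the coefficients are set to zero in
\cite{GGR}. Here the flow is left unchanged, so that $X$ does not reveal that the
budget is exhausted. A control is \emph{admissible} on $[0,T]$ if it is
progressively measurable for the natural filtration of $\Gamma$ and
$\mathbb E\int_0^T|u_t|^2dt<\infty$. This expectation is its \emph{energy}.

\begin{definition}
The system \eqref{SDE} is \emph{approximately null-controllable} in time $T>0$
if, for every $\gamma_0\in E$ and $x\in\R^N$, the infimum of $\mathbb E|X_T|^2$
over admissible controls is $0$. It is \emph{exactly null-controllable} in time
$T$ if, in addition, this infimum is always attained.
\end{definition}

\subsection{Two Algebraic Conditions and an Exponent}

The first condition is Kalman's:
\begin{equation}\label{Kalman}
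\operatorname{rank}\,[B,D_\gamma B,\dots,D_\gamma^{N-1}B]=N
\quad\text{for every }\gamma\in E.
\end{equation}
For the second, let $V=(V_\gamma)_{\gamma\in E}$ be the largest family of
subspaces of $\ker B^*$ such that
\begin{equation}\label{Inv}
D_\gamma^*V_\gamma\subset V_\gamma
+\sum_{\theta:\,\lambda_{\gamma\theta}>0}J_{\gamma\theta}^*V_\theta
\quad\text{for every }\gamma\in E.
\end{equation}
It is the stationary value of the decreasing iteration of
\cite[Section 2.2]{GGR}: in the notation of that paper, $V_\gamma=V_\gamma^{m,0}$
for all large $m$. We write $V=0$ if every $V_\gamma$ is trivial. This implies
\eqref{Kalman}, since $V_\gamma$ contains every $D^*_\gamma$-invariant subspace of
$\ker B^*$.

\begin{proposition}\label{PropExtreme}
Let $T>0$. If \eqref{Kalman} fails, the system is not approximately
null-controllable in time $T$, whatever the law of $M$. If $V=0$, it is exactly
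null-controllable in time $T$, with an energy bound independent of the law of $M$.
\end{proposition}

In the remaining case, we need to measure by how much $V=0$ fails. Let
$\mathbb S$ be the space of families $P=(P_\gamma)_{\gamma\in E}$ of symmetric
$N\times N$ matrices. Products and the semidefinite order $\preceq$ are understood
mode by mode, and $\|P\|$ is the largest of the operator norms. For $\rho\in\R$
and $\eta>0$, set
\[
(\cJ P)_\gamma:=\sum_{\theta\in E}\lambda_{\gamma\theta}
J_{\gamma\theta}^*P_\theta J_{\gamma\theta},\qquad
\cL_{\rho,\eta}P:=D^*P+PD+\rho P+\eta\cJ P .
\]

\begin{definition}
The pair $(\rho,\eta)$ is \emph{feasible} if $\cL_{\rho,\eta}P\prec PBB^*P$ for some
$P\succ0$. We set $g(\rho):=\inf\{1/\eta:\ (\rho,\eta)\text{ is feasible}\}$.
\end{definition}

By Finsler's lemma and scaling, feasibility amounts to finding $P\succ0$ such that
$\cL_{\rho,\eta}P$ is negative definite on $\ker B^*P$. It is preserved when $\rho$
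or $\eta$ decreases. Roughly speaking, $g(\rho)$ is the factor by which the chain
must be slowed down to allow mean-square stabilization at the rate $\rho$.

\begin{proposition}\label{PropExponent}
Assume \eqref{Kalman}. If $V=0$, then $g\equiv0$. If $V\neq0$, there are
$\kappa>0$ and a rational number $\alpha\in[1,2N-3]$ such that
$g(\rho)\sim\kappa\rho^\alpha$ as $\rho\to\infty$.
\end{proposition}

In the second case we set $\tau_*:=\alpha\kappa^{1/\alpha}$. The numbers $\alpha$
and $\tau_*$ depend neither on $T$ nor on the law of $M$.

\subsection{Main Result: A Minimal Time and a Denjoy--Carleman Criterion}

\begin{theorem}\label{ThMain}
Assume \eqref{Kalman} and $V\neq0$.

(i) The system \eqref{SDE} is approximately null-controllable in every time
$T>T_{\min}$ and in no time $T<T_{\min}$, where
\[
T_{\min}:=\tau_*\,\liminf_{n\to\infty}\left(n!\,\pi_n^{1/\alpha}\right)^{1/n}
\in[0,\infty].
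\]

(ii) For every $T>0$, it is exactly null-controllable in time $T$ if and only if
\begin{equation}\label{DC}
\sum_{n\geq1}\ \sup_{k\geq n}\ \pi_k^{1/(\alpha k)}<\infty.
\end{equation}
\end{theorem}

No regularity is required of the sequence $(\pi_n)$. If all $\pi_n$ are positive,
the Denjoy--Carleman theorem \cite[Section 1.3]{Hor} gives \eqref{DC} the
following meaning: there is a nonzero smooth function $\varphi$ with compact
support such that $|\varphi^{(n)}|\leq K^{n+1}\pi_n^{-1/\alpha}$ for some $K$ and
all $n$. We make no claim in (i) about $T=T_{\min}$.

When $M$ equals a constant $m$, let $\mathcal E_m(T)$ be the least energy needed to
achieve $X_T=0$, maximized over $\gamma_0\in E$ and $|x|\leq1$. It is bounded in
$m$ if $V=0$, by Proposition \ref{PropExtreme}.

\begin{theorem}\label{ThCost}
Assume \eqref{Kalman} and $V\neq0$. For every $T>0$,
\[
\mathcal E_m(T)=\left(m!\left(\frac{\tau_*}{T}\right)^{m}\right)^{\alpha}e^{o(m)}
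\quad\text{as }m\to\infty.
\]
\end{theorem}

The proofs are given in Section \ref{SecProofs}. The negative statements come
from quadratic forms that no control can decrease on average. The positive ones
come from linear feedbacks.

\subsection{Comparison With \cite{GGR}, \cite{G16} and \cite{LW}}

(i) In \textbf{the case of an infinite budget}, $\pi_n=1$ for all $n$. Both
notions of null-controllability are then equivalent to $V=0$, for every horizon.
This boundary case agrees with the criterion of \cite{GGR} for large budgets and
is the switch analogue of the equivalence in \cite[Theorem 3]{LW}. Theorem
\ref{ThMain} shows that, for a random budget, neither the equivalence of the two
notions nor their independence of the horizon survives.

(ii) In \textbf{the case of a bounded budget}, \eqref{DC} holds, so
\eqref{Kalman} is sufficient. This differs from \cite{GGR} because our flow
continues after the last jump. The spaces of \cite{GGR} now decide whether the
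cost is bounded or factorial in the budget. A system which is approximately but
not exactly null-controllable is given in \cite[Example 10]{G16}. That example
concerns one initial mode, from which the chain jumps to modes violating
Kalman's condition. In Example \ref{ExGap} below, every mode satisfies it.

(iii) In \textbf{the case of continuous switching} $C=0$, Theorem \ref{ThMain} is
not void. Let $(\ee_i)$ be the standard basis of $\R^3$, $B=\ee_1$, $E=\{0,1\}$
and $\lambda=1$. Let $A(0)$ map $\ee_1\mapsto\ee_2\mapsto\ee_3\mapsto0$ and let
$A(1)$ map $\ee_1\mapsto\ee_3\mapsto\ee_2\mapsto0$. Then \eqref{Kalman} holds, and
the family $(\R\ee_3,\R\ee_2)$ satisfies \eqref{Inv}. So, for $M=\infty$, Kalman's
condition does not give approximate null-controllability with controls of finite
energy. This is at variance with \cite[Criterion 4]{GM} as quoted in
\cite[Section 2.3]{GGR}, which we do not use.

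\subsection{Approximate or Exact Null-Controllability}

Every system covered by Theorem \ref{ThMain} displays all the following behaviors
as the law of $M$ varies.

\begin{example}\label{ExGap}
Assume \eqref{Kalman} and $V\neq0$. The formulas below are imposed for large $n$.

(a) If $\pi_n=a^n$ with $0<a<1$, the system is not approximately null-controllable
in any time, although it switches only finitely often.

(b) If $\pi_n=(a^n/n!)^\alpha$ with $a>0$, then $T_{\min}=a\tau_*$, and the system
is never exactly null-controllable. If $M$ has a Poisson law with mean $a$, the
same conclusions hold when $\alpha=1$, while $T_{\min}=\infty$ when $\alpha>1$.

(c) If $\pi_n=(n(\log n)^a)^{-\alpha n}$ with $a>0$, the system is approximately
null-controllable in every time. It is exactly null-controllable if and only if
$a>1$.
\end{example}

\begin{remark}
Under the same assumptions, suppose that $M$ is finite and is \emph{announced} to
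the controller at time $0$. Approximate null-controllability then always holds:
steer to $0$ on $\{M\leq m\}$, do nothing otherwise, and let $m\to\infty$. Since
minimal energies are quadratic forms in $x$, exact null-controllability is
equivalent to $\sum_m\mathbb P(M=m)\mathcal E_m(T)<\infty$. By Theorem
\ref{ThCost}, it has the minimal time
$\tau_*\limsup_m(m!\,\mathbb P(M=m)^{1/\alpha})^{1/m}$. Thus announcing the budget
moves the minimal time from the approximate to the exact problem.
\end{remark}

\section{Towards Applications}\label{SecApp}

\textbf{Cascades with bursts.} Consider $N\geq2$ species, each produced from the
preceding one, with a control acting on the first. At a switch, the species of a
fixed index $k\in\{2,\dots,N\}$ receives a burst proportional to the first. That
is,
\begin{equation}\label{Cascade}
\begin{gathered}
B=\ee_1,\qquad C(\gamma,\theta)=\xi_{\gamma\theta}\,\ee_k\ee_1^*,\\
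(D_\gamma)_{ij}=0\ \text{ for } i>j+1,\qquad (D_\gamma)_{j+1,j}\neq0\ \text{ for }j<N.
\end{gathered}
\end{equation}
Condition \eqref{Kalman} holds. Put $a_\gamma:=\prod_{j<k}(D_\gamma)_{j+1,j}$ and
$H_{\gamma\theta}:=\lambda_{\gamma\theta}\xi_{\gamma\theta}^2/a_\gamma^2$.

\begin{proposition}\label{PropCascade}
Assume \eqref{Cascade} and that $H$ is irreducible, with spectral radius
$\operatorname{spr}H$. Then $V\neq0$,
\[
\alpha=2k-3\qquad\text{and}\qquad
\kappa=\operatorname{spr}H\ \sum_{l=k-2}^{N-2}\binom{l}{k-2}^2 .
\]
\end{proposition}

Both bounds on $\alpha$ in Proposition \ref{PropExponent} are therefore attained.
The series in \eqref{DC} increases with $\alpha$, and we obtain a statement in
which $g$ no longer appears.

\begin{corollary}
Fix $N\geq2$, $T>0$ and the law of $M$. Condition \eqref{Kalman} implies exact
null-controllability in time $T$ for all systems \eqref{SDE} in $\R^N$ if and only
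if \eqref{DC} holds with $\alpha=2N-3$.
\end{corollary}

\textbf{An operon model.} The model of \cite[Section 3]{GGR} has three modes, with
transitions $1\to2$, $2\to1$, $2\to3$, $3\to1$. It has the form \eqref{Cascade}
with $N=3$, $k=2$ and
\[
\xi_{\gamma\theta}=k_7^*(\gamma),\qquad
(D_\gamma)_{21}=k_8(\gamma)-\lambda(\gamma)k_7^*(\gamma),\qquad
(D_\gamma)_{32}=k_9(\gamma)>0,
\]
provided that $(D_\gamma)_{21}\neq0$, which we assume. In \cite{GGR}, the burst
size $k_7^*$ vanishes in modes $1$ and $2$. Taking first coordinates in
\eqref{Inv} gives $V_1,V_2\subset\R\ee_3$, and then $V_3\subset\R\ee_3$. Taking
second coordinates gives $V=0$. The budget plays no role.

\textbf{Leaky bursts.} Suppose instead that $k_7^*(\gamma)>0$ in all three modes,
and put $p_\gamma:=\lambda(\gamma)k_7^*(\gamma)^2/(D_\gamma)_{21}^2$. Then
$\alpha=1$ and $\kappa=2z$, where $z$ is the positive root of
\[
z^3=p_1p_2\,Q(2,1)\,z+p_1p_2p_3\,Q(2,3).
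\]
If $M$ has a Poisson law with mean $a>0$, the minimal time of approximate
null-controllability is $2az$. Exact null-controllability fails for every horizon.

\section{Proof of the Results}\label{SecProofs}

The letter $K$ denotes positive constants that may change from line to line. They
may depend on the system, on $T$ and on the choices fixed in a proof, but not on
the running indices or on $\rho$.

\subsection{Technical Preliminaries}

A history with $n$ jumps is a sequence
$h=((0,\gamma_0),(t_1,\gamma_1),\dots,(t_n,\gamma_n))$ with
$0=t_0<t_1<\dots<t_n\leq T$. We write $|h|:=t_n$ and $\gamma_h:=\gamma_n$. Histories
carry the measure $\mu_n(dh):=\prod_{i=1}^n\lambda_{\gamma_{i-1}\gamma_i}dt_i$, with
counting measure on $\gamma_1,\dots,\gamma_n$; $\mu_0$ is a unit mass. As in
\cite{CFJ} and \cite{GGR}, a control is a family of Borel functions $u^n(h,t)$,
$|h|\leq t\leq T$. The state is the family $x^n(h,t)$ solving
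$\partial_tx^n=D_{\gamma_h}x^n+Bu^n$. If $h'$ extends $h$ by the jump $(t,\theta)$,
then $x^{n+1}(h',t)=J_{\gamma_h\theta}x^n(h,t)$.

On the event that exactly $n$ jumps have occurred by time $t$, the history has the
$\mu_n$-density
\[
e^{-\sum_{i<n}\lambda(\gamma_i)(t_{i+1}-t_i)}
\left[\pi_{n+1}e^{-\lambda(\gamma_n)(t-t_n)}+\pi_n-\pi_{n+1}\right],
\qquad |h|\leq t.
\]
It lies between $e^{-T\max\lambda}\pi_n$ and $\pi_n$. Set
\begin{gather*}
U_n:=\int\!\!\int_{|h|}^T|u^n(h,t)|^2dt\,d\mu_n,\\
Z_n:=\int|x^n(h,T)|^2d\mu_n,\qquad S_n:=\int|x^n(h,|h|)|^2d\mu_n.
\end{gather*}
Up to factors in $[e^{-T\max\lambda},1]$, we have
\begin{equation}\label{Weights}
\mathbb E\int_0^T|u_t|^2dt\asymp\sum_n\pi_nU_n,\qquad
\mathbb E|X_T|^2\asymp\sum_n\pi_nZ_n .
\end{equation}

For an $\mathbb S$-valued $C^1$ function $W$ of time, define
\begin{align*}
[W]_n(t)&:=\int_{|h|\leq t}\langle W_{\gamma_h}(t)x^n(h,t),x^n(h,t)\rangle\,d\mu_n,\\
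\mathcal B_n(W)(t)&:=2\int_{|h|\leq t}\langle B^*W_{\gamma_h}(t)x^n(h,t),u^n(h,t)\rangle\,d\mu_n,\\
\cI_n(W)(t)&:=\int_{|h|\leq t}\langle W_{\gamma_h}(|h|)x^n(h,|h|),x^n(h,|h|)\rangle\,d\mu_n .
\end{align*}
Thus $Z_n=[I]_n(T)$ and $S_n=\cI_n(I)(T)$. Suppose that $U_0,\dots,U_n$ are finite.
The chain rule on $[|h|,t]$, the jump rule and Fubini's theorem give
\begin{equation}\label{Balance}
\begin{aligned}
[W]_n(t)&=\cI_n(W)(t)+\int_0^t\left([\dot W+D^*W+WD]_n+\mathcal B_n(W)\right),\\
\cI_{n+1}(W)(t)&=\int_0^t[\cJ W]_n .
\end{aligned}
\end{equation}
For functions $W^0,\dots,W^m$, summing over $n<m$ yields
\begin{multline}\label{Ito}
\sum_{n<m}[W^n]_n(t)+\cI_m(W^m)(t)=\langle W^0_{\gamma_0}(0)x,x\rangle\\
+\sum_{n<m}\int_0^t\left([\dot W^n+D^*W^n+W^nD+\cJ W^{n+1}]_n+\mathcal B_n(W^n)\right).
\end{multline}

We record two consequences of \eqref{Balance} with $W=I$. First,
$\frac{d}{dt}[I]_n\leq K([I]_n+[I]_{n-1})+\int_{|h|\leq t}|u^n|^2d\mu_n$, with
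$[I]_{-1}:=0$. Since $\pi_n\leq\pi_{n-1}$, Gronwall's lemma applied to partial sums
shows that $\sum_n\pi_n[I]_n$ is bounded on $[0,T]$ when $u$ is admissible. As
$S_{n+1}\leq K\int_0^T[I]_n$,
\begin{equation}\label{Tail}
\sum_n\pi_nS_n<\infty\quad\text{for every admissible control.}
\end{equation}
Second, the same argument without weights, for the indices $n\geq m$, gives
\begin{equation}\label{Free}
\sum_{n\geq m}Z_n\leq KS_m\quad\text{if }u^n=0\text{ for all }n\geq m.
\end{equation}

We use three facts of semialgebraic geometry (see \cite{BCR}, \cite{vdD}). Sets
defined from polynomial inequalities by logical operations and real quantifiers
are semialgebraic. Semialgebraic maps are $C^1$ on the cells of a finite
cylindrical decomposition, which can be chosen compatible with finitely many given
semialgebraic sets. Finally, a semialgebraic function $f$ of one variable either
vanishes for large $\rho$ or has a Puiseux expansion at infinity. In the second
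case $f(\rho)\sim a\rho^\nu$ and $\rho f'(\rho)/f(\rho)\to\nu$, with $a\neq0$ and
$\nu\in\mathbb Q$.

\subsection{Reduction to Algebraic Riccati Equations}

Consider an operator on $\mathbb S$ of the form $\cM Y=G^*Y+YG+\eta\cJ Y$. By
Trotter's formula, $e^{t\cM}$ preserves the order. If $\cM P\prec0$ for some
$P\succ0$, then $e^{t\cM}P\preceq e^{-\varepsilon t}P$ for some $\varepsilon>0$.
Hence $-\cM^{-1}=\int_0^\infty e^{t\cM}dt$ exists and preserves the order. We then
call $\cM$ \emph{stable}. The next lemma is classical (cf.\ \cite{Won}), and we
recall its proof. We write $\cL$ for $\cL_{\rho,\eta}$.

\begin{lemma}\label{LemRiccati}
Let $\Theta\succeq0$ and $\varepsilon>0$. Assume that $\cL Y\prec Y\Theta Y$ for
some $Y\succ0$. Then $\cL P+\varepsilon I=P\Theta P$ has a unique solution
$P\succ0$. Moreover, $\cL Y+\varepsilon I\succeq Y\Theta Y$ implies $Y\preceq P$.
\end{lemma}

\begin{proof}
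Put $\cM_PY:=\cL Y-P\Theta Y-Y\Theta P$. Since $(Y-P)\Theta(Y-P)\succeq0$,
\begin{equation}\label{Square}
\cM_PY+P\Theta P\succeq\cL Y-Y\Theta Y,\quad\text{with equality if }Y=P.
\end{equation}
Call $P\succ0$ a supersolution if $\cL P+\varepsilon I\preceq P\Theta P$. A large
multiple $P_0$ of the given family is one. If $P_i$ is a supersolution, then
$\cM_{P_i}P_i\preceq-\varepsilon I-P_i\Theta P_i$, so $\cM_{P_i}$ is stable. Thus
$P_{i+1}:=-\cM_{P_i}^{-1}(\varepsilon I+P_i\Theta P_i)$ satisfies
$0\prec P_{i+1}\preceq P_i$, and it is a supersolution by \eqref{Square}. The limit
$P\succeq0$ solves the equation. Testing the equation on $\ker P_\gamma$ shows that
$P\succ0$, so $\cM_P$ is stable. If $\cL Y+\varepsilon I\succeq Y\Theta Y$, then
\eqref{Square} gives $\cM_P(P-Y)\preceq0$, whence $Y\preceq P$. Uniqueness follows.
\end{proof}

For a feasible pair, let $P(\rho,\eta)$ be the solution with $\Theta=BB^*$ and
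$\varepsilon=1$. For any pair, let $P_\varepsilon(\rho,\eta)$ be the solution with
$\Theta=I+\varepsilon^{-1}BB^*$; here a large multiple of $I$ satisfies the
hypothesis. By the comparison statement, these families are non-decreasing in
$\rho$, $\eta$ and $\varepsilon$. It also gives a constant $\delta_0>0$ such that
$P(\rho,\eta)\succeq\delta_0I$ whenever $\rho\geq0$. We set
\[
R(\rho,\eta):=\lim_{\varepsilon\downarrow0}P_\varepsilon(\rho,\eta).
\]
Both $P$ and $R$ are semialgebraic and non-decreasing in $(\rho,\eta)$.

An \emph{obstruction} at $(\rho,\eta)$ is a nonzero $R\succeq0$ with $B^*R=0$ and
$\cL_{\rho,\eta}R\succeq0$.

\begin{lemma}\label{LemObs}
A pair admitting an obstruction is not feasible. Conversely, if $(\rho-1,\eta)$ is
not feasible, then $R(\rho,\eta)$ is an obstruction at $(\rho,\eta)$.
\end{lemma}

\begin{proof}
If $P\succ0$ shows feasibility, the operator $\cM_{P/2}$ built with $\Theta=BB^*$ is
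stable. An obstruction would satisfy $\cM_{P/2}R=\cL R\succeq0$, hence $R\preceq0$,
which is impossible.

Next, let $\varepsilon\downarrow0$ in
$\cL P_\varepsilon+\varepsilon I=P_\varepsilon^2+\varepsilon^{-1}P_\varepsilon BB^*P_\varepsilon$.
We get $B^*R=0$ and $\cL R\succeq0$ for $R=R(\rho,\eta)$. If $R=0$, then
$P_\varepsilon^2\preceq P_\varepsilon$ for small $\varepsilon$, and
$P_\varepsilon/\varepsilon$ shows that $(\rho-1,\eta)$ is feasible.
\end{proof}

\begin{proof}[Proof of Proposition \ref{PropExponent}]
In Brunovsk\'y's form, $(D_\gamma,B)$ consists of chains of at most $N$
integrators. Rescaling time in a stabilized chain gives, for $\rho\geq1$, feedbacks
$F_\gamma$ such that $G:=D+BF$ satisfies $\|e^{tG}\|\leq K\rho^{N-1}e^{-\rho t}$.
Then $Y:=\int_0^\infty e^{\rho t}e^{tG^*}e^{tG}dt$ satisfies
$0\prec Y\preceq K\rho^{2N-3}I$ and $G^*Y+YG+\rho Y=-I$. On $\ker B^*Y$, the form
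$\cL_{\rho,\eta}Y$ coincides with $-I+\eta\cJ Y$. Therefore
$g(\rho)\leq K\rho^{2N-3}$.

Suppose that $g\not\equiv0$. By Lemma \ref{LemObs}, there is an obstruction $R$ at
some pair. Let $y\in\ker R_\gamma$ satisfy $J_{\gamma\theta}y\in\ker R_\theta$
whenever $\lambda_{\gamma\theta}>0$. The non-negative form $(\cL R)_\gamma$ vanishes
at $y$, so $0=(\cL R)_\gamma y=R_\gamma D_\gamma y$. Passing to orthogonal
complements, the subspaces $\operatorname{Im}R_\gamma\subset\ker B^*$ satisfy
\eqref{Inv}. Hence $V\neq0$.

Conversely, let $V\neq0$ and let $\Pi_\gamma$ be the orthogonal projection onto
$V_\gamma$. By \eqref{Inv}, $\Pi_\gamma D_\gamma y$ vanishes whenever $\Pi_\gamma y$
and $\langle(\cJ\Pi)_\gamma y,y\rangle$ do. So, for some $L>0$,
\[
|\Pi_\gamma D_\gamma y|\leq L\left(|\Pi_\gamma y|+\langle(\cJ\Pi)_\gamma y,y\rangle^{1/2}\right).
\]
Young's inequality gives $\cL_{\rho,\eta}\Pi\succeq(\rho-2L-L^2/\eta)\Pi$, and Lemma
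\ref{LemObs} yields $g(\rho)\geq(\rho-2L)/L^2$. Since $g$ is semialgebraic, the
conclusion follows.
\end{proof}

We will let $\rho$ vary along trajectories. Polynomial bounds on $P$ and $R$ are
not enough for this, because we must compare their derivatives with the forms
themselves. Monotonicity provides the comparison.

\begin{lemma}\label{LemSlow}
Let $\alpha\geq0$ be rational and $0<c_1<c_2$. Let $Y(\rho,\eta)\succeq0$ be
semialgebraic and non-decreasing in $(\rho,\eta)$. Assume that
$Y_c(\rho):=Y(\rho,1/(c\rho^\alpha))$ is defined for $c\in[c_1,c_2]$ and
$\rho\geq\rho_0$. Then there are $c\in(c_1,c_2)$, $b\geq1$ and $\rho_1\geq1$ such
that $Y_c$ is $C^1$ on $[\rho_1,\infty)$ and, for $\rho_1\leq\rho\leq\rho'$,
\begin{equation}\label{Slow}
\begin{gathered}
-bY_c(\rho)\preceq\rho\,\tfrac{d}{d\rho}Y_c(\rho)\preceq bY_c(\rho),\\
(\rho/\rho')^bY_c(\rho)\preceq Y_c(\rho')\preceq(\rho'/\rho)^bY_c(\rho).
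\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
Regard $Y$ as one block-diagonal matrix. For large $\rho$, finitely many
semialgebraic graphs $c=\varphi_i(\rho)$ cut the strip $c_1<c<c_2$ into open bands,
on each of which $(\rho,c)\mapsto Y_c(\rho)$ is $C^1$ and has constant rank. Each
$\varphi_i$ has a limit at infinity. After shrinking $[c_1,c_2]$ and choosing
$\rho_1$ large, we may assume that one band contains
$[\rho_1,\infty)\times[c_1,c_2]$.

In the coordinates $(\rho,\eta)$, this band is open and connected. Each of its
points has a neighborhood dominated, in both coordinates, by a single point of the
band. Two comparable positive semidefinite matrices of equal rank have the same
kernel. So $\ker Y$ is constant on the band. If $Y=0$, there is nothing to prove.
Otherwise, restricting to the orthogonal complement of the kernel, we may assume
that $Y\succ0$.

Put $f(\rho,c):=\det Y_c(\rho)$ and
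\[
Y^{(1)}:=\rho\,\partial_\rho Y,\qquad Y^{(2)}:=\eta\,\partial_\eta Y,\qquad
a_i:=\operatorname{tr}(Y^{-1}Y^{(i)}).
\]
Monotonicity gives $0\preceq Y^{(i)}\preceq a_iY$. As functions of $(\rho,c)$,
\[
\rho\,\tfrac{d}{d\rho}Y_c=Y^{(1)}-\alpha Y^{(2)},\qquad
a_2=-c\,\partial_c\log f,\qquad a_1-\alpha a_2=\rho\,\partial_\rho\log f.
\]
Since $f(\cdot,c_1)$ and $f(\cdot,c_2)$ are positive and semialgebraic,
\[
\int_{c_1}^{c_2}a_2(\rho,c)\frac{dc}{c}=\log\frac{f(\rho,c_1)}{f(\rho,c_2)}=O(\log\rho).
\]
By Fatou's lemma, some $c\in(c_1,c_2)$ satisfies
$\liminf_{n}a_2(n,c)/\log n<\infty$. The function $a_2(\cdot,c)$ is semialgebraic,
so it must be bounded. The function $\rho\,\partial_\rho\log f(\cdot,c)$ is bounded
too, hence so is $a_1(\cdot,c)$. This proves the first line of \eqref{Slow}. The
second follows because $\rho^bY_c$ is non-decreasing and $\rho^{-b}Y_c$ is
non-increasing.
\end{proof}

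Assume now \eqref{Kalman} and $V\neq0$. Proposition \ref{PropExponent} and Lemmas
\ref{LemObs} and \ref{LemSlow} provide the two families used below.

\medskip\noindent\textbf{(R)} There are values $c<\kappa$, arbitrarily close to
$\kappa$, for which $R(\rho):=R(\rho,1/(c\rho^\alpha))$ satisfies \eqref{Slow} and,
for $\rho\geq\rho_1$,
\[
0\neq R\succeq0,\qquad B^*R=0,\qquad D^*R+RD+\rho R+(c\rho^\alpha)^{-1}\cJ R\succeq0.
\]

\noindent\textbf{(P)} There are values $c>\kappa$, arbitrarily close to $\kappa$,
for which $P(\rho):=P(\rho,1/(c\rho^\alpha))$ satisfies \eqref{Slow} and, for
$\rho\geq\rho_1$,
\[
P\succeq\delta_0I,\qquad D^*P+PD+\rho P+(c\rho^\alpha)^{-1}\cJ P\preceq PBB^*P.
\]

\noindent The constants $b,\rho_1$ depend on $c$. By \eqref{Slow}, both families
have norm at most $K\rho^b$. We write $\tau_c:=\alpha c^{1/\alpha}$. For a fixed
$r>0$ we put $r_n:=r+\alpha n$, so that
\begin{equation}\label{Product}
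\prod_{j=1}^n c\,r_j^\alpha=(n!\,\tau_c^n)^\alpha\,n^{O(1)}\quad\text{as }n\to\infty.
\end{equation}

\subsection{Necessity (Proof of Theorems \ref{ThMain} and \ref{ThCost}, First Part)}

Throughout this subsection, \eqref{Kalman} holds and $V\neq0$.

\begin{proposition}
If $T<T_{\min}$, the system is not approximately null-controllable in time $T$.
\end{proposition}

\begin{proof}
All $\pi_n$ are positive. Choose $\delta>0$ and $c$ as in (R) such that
\begin{equation}\label{Choice}
T+\delta<\tau_c\liminf_n(n!\,\pi_n^{1/\alpha})^{1/n}.
\end{equation}
Take $r=\rho_1(T+\delta)$, write $s=t+\delta$, and define
\[
W^n(t):=s^{r+b}\,r_n^b\left(\prod_{j=0}^{n-1}\frac{s^\alpha}{c\,r_j^\alpha}\right)R(r_n/s).
\]
With $\rho=r_n/s\geq\rho_1$, the two lines of \eqref{Slow} give
\[
\dot W^n\succeq\frac{(r+b+\alpha n)-b}{s}W^n=\rho W^n,\qquad
W^{n+1}\succeq(c\rho^\alpha)^{-1}W^n.
\]
By (R), every integrand in \eqref{Ito} is non-negative, whatever the control. By
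\eqref{Product} and \eqref{Choice},
\[
\sup_{t\leq T}\|W^n(t)\|\leq n^{O(1)}
\left(\frac{(T+\delta)^n}{n!\,\tau_c^n}\right)^\alpha\leq\pi_n
\quad\text{for large }n.
\]
So $W^n\preceq K\pi_nI$ for all $n$, and \eqref{Ito} yields
\[
\langle W^0_{\gamma_0}(0)x,x\rangle\leq K\Big(\sum_{n<m}\pi_nZ_n+\pi_mS_m\Big).
\]
Let $m\to\infty$. By \eqref{Tail} and \eqref{Weights}, the left side is at most
$K\,\mathbb E|X_T|^2$, with $K$ independent of the admissible control. It is
positive for some $(\gamma_0,x)$.
\end{proof}

\begin{proposition}\label{PropNecExact}
If the system is exactly null-controllable in some time $T$, then \eqref{DC} holds.
\end{proposition}

\begin{proof}
We may assume that all $\pi_n$ are positive. Fix a family (R), a pair
$(\gamma_0,x)$ with $\langle R_{\gamma_0}(\rho_1)x,x\rangle=1$, and an admissible
control with $X_T=0$. Then $Z_n=0$ for all $n$, and $S_n\leq K/\pi_n$ by
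\eqref{Tail}.

\emph{Step 1: Laplace transforms.} Let $\rho\geq\rho_1$ and
$W(t)=e^{\rho t}R(\rho)$. Since $[W]_n(T)=0$, \eqref{Balance} and (R) give
\begin{equation}\label{Growth}
\cI_{n+1}(W)(T)\geq c\rho^\alpha\,\cI_n(W)(T).
\end{equation}
Define, with the fixed form $R(\rho_1)$,
\[
\Phi_n(\rho):=\int e^{\rho|h|}\langle R_{\gamma_h}(\rho_1)x^n(h,|h|),x^n(h,|h|)\rangle\,d\mu_n .
\]
Iterate \eqref{Growth} and use
$\rho^{-b}R(\rho_1)\preceq R(\rho)\preceq\rho^bR(\rho_1)$ at both ends. This gives
\[
\Phi_{n+m}(\rho)\geq c^m\rho^{\alpha m-2b}\,\Phi_n(\rho),\qquad\rho\geq\rho_1 .
\]
As $\Phi_0=1$, every $\Phi_n$ is the Laplace transform of a nonzero positive
measure on $[0,T]$. Hence $\psi_n(\sigma):=\log\Phi_n(\rho_1+\sigma)$ is convex on
$[0,\infty)$, and
\begin{equation}\label{Psi}
0\leq\psi_n'\leq T,\qquad\psi_n(0)\leq\log(K/\pi_n).
\end{equation}
Put $m_j:=2j+1$ and $a_j:=\alpha m_j-2b$, and choose $j_0\geq1$ with $a_{j_0}>0$.
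For $j\geq j_0$ and $\sigma>0$,
\begin{equation}\label{Step}
\psi_{(j+1)^2}(\sigma)\geq\psi_{j^2}(\sigma)+m_j\log c+a_j\log\sigma.
\end{equation}

\emph{Step 2: affine minorants.} We construct numbers $\ell_j,s_j$ such that
$\psi_{j^2}(\sigma)\geq\ell_j+s_j\sigma$ for all $\sigma\geq0$. Start with
$s_{j_0}=0$ and $\ell_{j_0}=\psi_{j_0^2}(0)$. Given $\ell_j$ and $s_j$, inequality
\eqref{Step} places a concave function below the convex function
$\psi_{(j+1)^2}$. By separation, some affine function lies between them:
\[
\psi_{(j+1)^2}(\sigma)\geq\ell_{j+1}+s_{j+1}\sigma
\geq\ell_j+s_j\sigma+m_j\log c+a_j\log\sigma,\qquad\sigma>0.
\]
The first inequality extends to $\sigma=0$ by continuity. Letting
$\sigma\to\infty$ shows that $s_j<s_{j+1}\leq T$. Set
\[
\varepsilon_j:=\max\left\{\frac{s_{j+1}-s_j}{m_j},\ j^{-4}\right\},
\qquad\text{so that}\quad\sum_jm_j\varepsilon_j<\infty.
\]
Take $\sigma=1/\varepsilon_j$ in the second inequality. Since
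$2b\log(1/\varepsilon_j)\leq8b\log j\leq Km_j$,
\begin{equation}\label{Ell}
\ell_{j+1}\geq\ell_j+\alpha m_j\log(1/\varepsilon_j)-Km_j.
\end{equation}

\emph{Step 3: Carleman's inequality.} Let $y_k:=1$ for $k\leq j_0^2$, and
$y_k:=\varepsilon_j$ for $j^2<k\leq(j+1)^2$, $j\geq j_0$. Then $\sum_ky_k<\infty$ and
$y_k\geq k^{-2}$. Summing \eqref{Ell} and using $\ell_j\leq\psi_{j^2}(0)$ with
\eqref{Psi}, we obtain
\[
\pi_n\leq K^n(y_1\cdots y_n)^\alpha
\]
when $n$ is a square. This extends to all $n\geq1$ with a larger $K$. Indeed, for
$j=\lfloor\sqrt n\rfloor$ we have $\pi_n\leq\pi_{j^2}$ and
$y_{j^2+1}\cdots y_n\geq n^{-4\sqrt n}\geq K^{-n}$.

Let $(\bar y_k)$ be the non-increasing rearrangement of $(y_k)$. Its geometric
means are non-increasing and dominate those of $(y_k)$. Hence
\[
\sup_{k\geq n}\pi_k^{1/(\alpha k)}\leq K(\bar y_1\cdots\bar y_n)^{1/n}.
\]
Carleman's inequality $\sum_n(\bar y_1\cdots\bar y_n)^{1/n}\leq e\sum_k\bar y_k$
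completes the proof.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{ThCost}]
Fix a family (R). Let $m$ be large, $\rho=\alpha m/T$ and
$W(t)=e^{\rho t}R(\rho)$. Choose $\gamma_0$ and a unit vector $x$ with
$\langle R_{\gamma_0}(\rho)x,x\rangle=\|R(\rho)\|$. For a null control,
$Z_0=\dots=Z_m=0$. So \eqref{Growth} holds for $n<m$, and
\[
S_m\geq e^{-\rho T}(c\rho^\alpha)^m=\left(\frac{m\tau_c}{eT}\right)^{\alpha m}.
\]
Since $x^m(h,T)=0$, variation of constants gives $S_m\leq KU_m$. We conclude by
\eqref{Weights} and Stirling's formula, letting $c\uparrow\kappa$.
\end{proof}

\subsection{Sufficiency (Proof of Theorems \ref{ThMain} and \ref{ThCost}, Second Part)}

We still assume \eqref{Kalman} and $V\neq0$, except in the last proof of this
subsection. The basic control reaches $0$ at a deadline $\tau$ unless $m$ jumps
occur first. Its stabilization rate is, essentially, $\alpha$ times the number of
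remaining jumps divided by the remaining time.

\begin{lemma}\label{LemBlock}
Fix $T$, a family (P), and $r\geq\max\{b,\rho_1T\}$ with $c(r/T)^\alpha\geq1$. Let
$m\geq1$ and $0<\tau\leq T$. On the horizon $\tau$, use the feedback
\[
u^n(h,t)=-B^*P_{\gamma_h}\Big(\frac{r_{m-n}}{\tau-t}\Big)x^n(h,t),\qquad 0\leq n<m.
\]
Then $Z_n=0$ and $U_n\leq G_n|x|^2$ for $n<m$, and $S_m\leq G_m|x|^2$, where
\[
G_n:=K\Big(\frac m\tau\Big)^{2b}\prod_{j=m-n+1}^{m}c\Big(\frac{r_j}{\tau}\Big)^\alpha
\]
and $K$ does not depend on $n,m,\tau,\gamma_0,x$.
\end{lemma}

\begin{proof}
Write $s=\tau-t$ and $k=m-n$. For $0\leq n\leq m$, define
\[
w_k(s):=r_k^b\prod_{j=1}^kc(r_j/s)^\alpha,\qquad W^n(t):=w_k(s)P(r_k/s).
\]
For $n<m$ and $\rho=r_k/s$, the two lines of \eqref{Slow} give
\[
\dot W^n\preceq\frac{\alpha k+b}{s}W^n\preceq\rho W^n,\qquad
W^{n+1}\preceq(c\rho^\alpha)^{-1}W^n.
\]
We also have $\mathcal B_n(W^n)=-2w_k(s)\int_{|h|\leq t}|u^n|^2d\mu_n$. By (P), the
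$n$-th integrand in \eqref{Ito} is therefore at most
$-w_k(s)\int_{|h|\leq t}|u^n|^2d\mu_n$. Moreover, $w_k(s)\geq w_k(\tau)$ and
$W^m\succeq\delta_0I$. Letting $t\uparrow\tau$ in \eqref{Ito}, we see that each
$[W^n]_n$, $n<m$, stays bounded, and that
\[
\delta_0S_m+\sum_{n<m}w_{m-n}(\tau)U_n\leq w_m(\tau)\,\|P(r_m/\tau)\|\,|x|^2.
\]
The bounds on $U_n$ and $S_m$ follow, since
$r_m^b\|P(r_m/\tau)\|\leq K(m/\tau)^{2b}$. In particular, $x^n(h,\cdot)$ extends
continuously to $\tau$ for almost every $h$. For $n<m$, we have $w_k(s)\to\infty$
as $s\downarrow0$. So $[I]_n(t)\to0$, and $Z_n=0$ by Fatou's lemma.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{ThCost}]
Apply the lemma with $\tau=T$ and with $m+1$ in place of $m$. This is a null
control for the budget $m$. All the factors $c(r_j/T)^\alpha$ are at least $1$, so
\eqref{Product} bounds its energy by $m^{O(1)}(m!(\tau_c/T)^m)^\alpha$. Let
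$c\downarrow\kappa$.
\end{proof}

\begin{proposition}
If $T>T_{\min}$, the system is approximately null-controllable in time $T$.
\end{proposition}

\begin{proof}
Choose $c$ as in (P) with $\tau_c\liminf_n(n!\,\pi_n^{1/\alpha})^{1/n}<T$. Use the
control of Lemma \ref{LemBlock} with $\tau=T$, and set $u^n=0$ for $n\geq m$. This
control is admissible. By \eqref{Weights}, \eqref{Free} and \eqref{Product},
\[
\mathbb E|X_T|^2\leq K\pi_mS_m
\leq m^{O(1)}\left(m!\,\pi_m^{1/\alpha}(\tau_c/T)^m\right)^\alpha|x|^2 .
\]
The right side tends to $0$ along a subsequence.
\end{proof}

\begin{proposition}
If \eqref{DC} holds, the system is exactly null-controllable in every time $T>0$.
\end{proposition}

\begin{proof}
Fix a family (P) and $r$ as in Lemma \ref{LemBlock}. With
$L:=c^{1/\alpha}(r+\alpha)$, the constants of that lemma satisfy
$G_n\leq K(Lm/\tau)^{2b+\alpha n}$. Put
\[
\beta_j:=\sup_{k\geq2^j}\pi_k^{1/(\alpha k)},\qquad
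\omega_j:=\frac1{2\beta_j+4^{-j}},\qquad d_j:=\frac{L2^j}{\omega_j}.
\]
The sequence $\omega_j$ increases to infinity, and $\omega_j\leq4^j$. By \eqref{DC}
and Cauchy's condensation test, $\sum_jd_j<\infty$. Choose $j_0\geq1$ with
$\omega_{j_0}\geq1$ and $\sum_{j\geq j_0}d_j\leq T/2$.

We proceed in stages. The first stage uses the lemma with $m=2^{j_0}$ and
$\tau=T/2$. If a stage reaches its deadline before its $m$-th jump, the state is
$0$, and we set $u=0$ from then on. Otherwise the stage ends at a jump whose overall
number is $2^j$, for some $j\geq j_0$. At that jump we restart the lemma from the
current mode and state, with $m=2^j$ and $\tau=d_j$. All deadlines fall in $[0,T]$,
and there are finitely many jumps in $[0,T]$. Hence some stage reaches its
deadline, and $X_T=0$ almost surely.

The measures $\mu_n$ factor under concatenation of histories, so the bounds of
successive stages multiply. For $j\geq j_0$ and $2^j\leq n<2^{j+1}$,
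\[
U_n\leq K|x|^2\left(\prod_{i=j_0}^{j-1}K\omega_i^{2b+\alpha2^i}\right)
K\omega_j^{2b+\alpha(n-2^j)}\leq e^{Kj^2}\omega_j^{\alpha n}|x|^2.
\]
For these $n$, we have $\pi_n\leq\beta_j^{\alpha n}$ and $\beta_j\omega_j\leq1/2$.
Thus $\pi_nU_n\leq e^{K(\log n)^2}2^{-\alpha n}|x|^2$, and the control is admissible
by \eqref{Weights}.
\end{proof}

Theorems \ref{ThMain} and \ref{ThCost} are now proved.

\begin{proof}[Proof of Proposition \ref{PropExtreme}]
By \eqref{Weights}, approximate null-controllability makes $Z_0$ arbitrarily small.
So $e^{TD_{\gamma_0}}x$ belongs to the reachable subspace of $(D_{\gamma_0},B)$ for
all $x$ and $\gamma_0$, which is \eqref{Kalman}.

If $V=0$, every pair is feasible. Lemma \ref{LemSlow} with $\alpha=0$ and
$[c_1,c_2]=[1/2,1]$ gives a family $P(\rho)\succeq\delta_0I$ satisfying
\eqref{Slow} and $\cL_{\rho,1}P\preceq PBB^*P$. Take $r\geq\max\{b+1,\rho_1T\}$ and
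$s=T-t$. For every $n$, set $W^n=s^{-1}P(r/s)$ and $u^n=-B^*P(r/s)x^n$. Then
$\dot W^n\preceq(r/s)W^n$, and the argument of Lemma \ref{LemBlock} gives $Z_n=0$
for all $n$ and $\sum_nU_n\leq\|P(r/T)\||x|^2$.
\end{proof}

\subsection{Proof of Proposition \ref{PropCascade} on Cascades}

Let $\varsigma$ be the sum of squared binomial coefficients in the statement, and
put $\kappa_0:=\varsigma\operatorname{spr}H$. We show that
$g(\rho)\sim\kappa_0\rho^{2k-3}$. By Proposition \ref{PropExponent}, this also gives
$V\neq0$.

Fix $\chi>0$ and $\delta\in(-1,1)$. Let
$\Delta:=\operatorname{diag}(1,\rho^{-1},\dots,\rho^{1-N})$, so that $\Delta B=B$. As
$\rho\to\infty$, the operator
\[
Y\longmapsto\rho^{-1}\Delta\left[\cL_{(1+\delta)\rho,\ \chi\rho^{3-2k}}
(\Delta^{-1}Y\Delta^{-1})\right]\Delta
\]
converges to $\cL^0Y:=(D^0)^*Y+YD^0+(1+\delta)Y+\chi\cJ^0Y$. Here $D^0$ is the
subdiagonal part of $D$, and $\cJ^0$ is defined as $\cJ$, with $C(\gamma,\theta)$ in
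place of $J_{\gamma\theta}$.

Write $x=(x_1,z)$ and $D^0_\gamma x=(0,F_\gamma z+f_\gamma x_1)$. Define
$\Sigma_\gamma\succ0$ by
\[
\Sigma_\gamma^{-1}:=\int_0^\infty e^{-t}e^{-tF_\gamma}f_\gamma f_\gamma^*e^{-tF_\gamma^*}dt,
\qquad\text{so that}\quad F^*\Sigma+\Sigma F+\Sigma=\Sigma ff^*\Sigma.
\]
Index the coordinates of $z$ by $0,\dots,N-2$, and let $b_i$ be the product of the
first $i+1$ subdiagonal entries of $D_\gamma$. Then
$(\Sigma_\gamma^{-1})_{ij}=(-1)^{i+j}b_ib_j\binom{i+j}{i}$. The Pascal matrix
$\big(\binom{i+j}{i}\big)$ equals $\Lambda\Lambda^*$, where $\Lambda_{ij}=\binom ij$
and $(\Lambda^{-1})_{ij}=(-1)^{i-j}\binom ij$. Therefore the diagonal entry of
$\Sigma_\gamma$ corresponding to $x_k$ is $\varsigma/a_\gamma^2$.

Let $v$ be a positive Perron vector, $Hv=(\operatorname{spr}H)v$, and define $R$ by
$\langle R_\gamma x,x\rangle:=a_\gamma^2v_\gamma\langle\Sigma_\gamma z,z\rangle$. Then
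$B^*R=0$ and $\langle(\cJ^0R)_\gamma x,x\rangle=\kappa_0a_\gamma^2v_\gamma x_1^2$. With
$l_\gamma:=(1,\Sigma_\gamma f_\gamma)$, we obtain
\[
\langle(\cL^0R)_\gamma x,x\rangle=a_\gamma^2v_\gamma
\left[\langle l_\gamma,x\rangle^2+(\chi\kappa_0-1)x_1^2
+\delta\langle\Sigma_\gamma z,z\rangle\right].
\]

If $\chi\kappa_0>1$ and $\delta>0$, this form is positive definite. For large $\rho$,
the family $\Delta^{-1}R\Delta^{-1}$ is then an obstruction, and
$g((1+\delta)\rho)\geq\rho^{2k-3}/\chi$.

If $\chi\kappa_0<1$ and $\delta<0$, the form is negative definite on
$l_\gamma^\perp$. For small $\varepsilon>0$, the same is true of $\cL^0Y$, where
$Y:=R+\varepsilon ll^*\succ0$ and $\ker B^*Y_\gamma=l_\gamma^\perp$. For large $\rho$,
a multiple of $\Delta^{-1}Y\Delta^{-1}$ then shows feasibility, and
$g((1+\delta)\rho)\leq\rho^{2k-3}/\chi$.

Letting $\delta\to0$ and $\chi\to1/\kappa_0$ completes the proof. \qed

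\end{document}
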